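\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\sp}{\text{sp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{A midpoint law for the relaxation modes and the adaptive filter of the white-noise-driven leaky integrate-and-fire neuron}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The linear filter of a spiking neuron becomes faster as the contrast of its input grows. Famulare and Fairhall traced this adaptation to the slowest Fokker--Planck mode. They took the spectrum of an excitable neuron to be real and estimated the slowest eigenvalue by stochastic linearization. We ask when the spectrum is in fact real, and how far the filter can then adapt. We work in continuous time, with white noise input, a finite threshold and no refractory period.

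For the leaky integrate-and-fire neuron, we prove that the spectrum is real if and only if the resting potential lies at or below the midpoint of reset and threshold. This boundary does not depend on contrast. Above it there are infinitely many oscillatory modes, even if the neuron is excitable. Below it the spike-triggered average is positive and low-pass, and its time constant falls strictly with contrast, from the membrane time constant toward exactly half that value. On the boundary, the time constant reaches this limit at a finite contrast and then stops adapting. When the reset is at or above rest, the spike-triggered average is a positive sum of exponentials, and stochastic linearization overestimates its slowest decay rate at every contrast.

For nonlinear models with a confining leak, the midpoint is replaced by the area under the current--voltage curve between reset and spike. Positive area gives infinitely many oscillatory modes, and negative area gives finitely many. A convex curve of negative area gives none above an explicit contrast.

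\section*{Author Summary}
A neuron forgets its past input because charge leaks through the membrane and because each spike resets the voltage. The reset also sends the voltage around a cycle, so forgetting may proceed by damped oscillation as well as by simple decay. For the standard leaky neuron, driven by white noise and without a refractory period, we find the exact condition that separates these possibilities. Oscillatory modes are absent precisely when the resting potential is no higher than halfway from reset to threshold, whatever the strength of the noise. In that range, stronger input always shortens the memory of the neuron, but never by more than a factor of two. We also show that the shape of the average input preceding a spike is given by a product over the neuron's relaxation rates.

\section*{Introduction}
A linear-nonlinear model summarizes a neuron by a filter and a decision function. With white noise input the usual filter is the spike-triggered average (STA). Even for the leaky integrate-and-fire (LIF) neuron, the STA differs from the membrane filter and changes with the input standard deviation, or contrast, $\sigma$ \cite{Aguera,Paninski,FF10}. What sets its time course, and how much can that time course change while the neuron stays fixed?

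Famulare and Fairhall \cite{FF} proposed an answer in two steps. First, they took excitable one-dimensional models to have a real, discrete Fokker--Planck spectrum, so that the filter ends in a single exponential. Second, they estimated the rate of that exponential by stochastic linearization. For the LIF model, in units of the inverse membrane time constant, their estimate is
\begin{equation}
k_\sigma=1+\frac{(v_{th}-v_r)\,\bar R\,(v_{th}-\langle v\rangle)}{\operatorname{Var}[v]}, \label{ksl}
\end{equation}
where $v_{th}$ is the threshold, $v_r$ the reset and $\bar R$ the mean firing rate. It tends to $\pi/(\pi-2)\approx2.75$ at high contrast. Neither step is automatic. The reset breaks detailed balance, so the eigenvalues need not be real and the usual variational bounds on them are unavailable.

Eigenmode expansions are a standard tool for neural populations \cite{Knight,Mattia,Vinci}, and the characteristic equation of the LIF model is well known. Less is known about the location of its roots. For a neuron with constant drift and a reflecting barrier, Mattia and Del Giudice found that the sign of the drift separates real from complex eigenvalues \cite{Mattia}. For diffusions that jump from the boundary of an interval, the spectrum is real in the absence of drift \cite{Leung}, and constant drift is studied in \cite{Kolb}. For the LIF model, the closest work is that of Falorsi, Vinci and Mattia \cite{Falorsi}. They develop the spectral theory with refractoriness and follow numerically pairs of real eigenvalues that collide and become complex as the drive increases. We know of no earlier determination of the parameters for which the entire LIF spectrum is real.

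In this paper we determine those parameters exactly, and then derive the consequences for the filter and for $k_\sigma$. The main step is to cut the voltage axis at the reset. This bounds the number of oscillatory modes in terms of the boundary fluxes of an ordinary self-adjoint problem between reset and threshold. We use three known ingredients: the closed form of the LIF linear response \cite{BrunelHakim,Lindner}, an integral that Durand introduced for Hermite functions \cite{Durand}, and the counting of negative squares from the theory of generalized Nevanlinna functions \cite{KreinLanger}.

\section*{Results}
We measure time in units of the membrane time constant $\tau$ and study
\begin{equation}
dv=F(v)\,dt+\sigma\,dW,\qquad v\to v_r\ \text{ when } v=v_s, \label{model}
\end{equation}
where $W$ is Brownian motion, $\sigma>0$, and $v_r<v_s$ are finite. The reset is instantaneous. The LIF model has $F(v)=v_o-v$ and $v_s=v_{th}$, with any mean input absorbed into the resting potential $v_o$. It is excitable when $v_o<v_{th}$. We write
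\[
v_{mid}=\tfrac12(v_r+v_{th}).
\]
Our sign convention is that an eigenvalue $\lambda$ describes a mode proportional to $e^{-\lambda t}$. The STA at a time $t$ before the spike is $\sigma h(t)$, and $\hat h$ is the Laplace transform of $h$, continued meromorphically. Precise definitions and all proofs are in Models and Methods.

\subsection*{The midpoint law for the LIF model}

\begin{theorem}\label{Tmid}
Consider the LIF model at any contrast $\sigma>0$.
\begin{enumerate}
\item[(a)] If $v_o\le v_{mid}$, every eigenvalue is real. The nonzero eigenvalues form an infinite sequence $1<\lambda_1\le\lambda_2\le\cdots$, and they are simple if $v_o<v_{mid}$.
\item[(b)] If $v_o>v_{mid}$, there are infinitely many non-real eigenvalues, and $\hat h$ has infinitely many non-real poles.
\end{enumerate}
\end{theorem}

The LIF simulations of \cite{FF} have $v_r=v_o$, so part (a) justifies the assumption of a real spectrum there. Excitability alone is not enough. A neuron with $v_{mid}<v_o<v_{th}$ is silent without noise, yet it has oscillatory modes at every contrast.

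\subsection*{The spectrum determines the shape of the filter}

\begin{theorem}\label{Tfilter}
For every LIF model, with the nonzero eigenvalues repeated according to multiplicity,
\begin{equation}
\frac{\hat h(s)}{\hat h(0)}=\prod_n\frac{1+s/(\lambda_n+1)}{1+s/\lambda_n}. \label{product}
\end{equation}
\begin{enumerate}
\item[(a)] If $v_o\le v_{mid}$, then $h$ is an integrable function that is positive almost everywhere, and $|\hat h(i\omega)|$ is strictly decreasing for $\omega>0$. Moreover, $\int_0^\infty e^{kt}h(t)\,dt$ is finite exactly when $k<\lambda_1$.
\item[(b)] If $v_o\le v_r$, then $\lambda_{n+1}-\lambda_n>1$ for all $n$, and
\[
h(t)=\sum_{n\ge1}c_ne^{-\lambda_nt}\qquad\text{with every } c_n>0 .
\]
\end{enumerate}
\end{theorem}

Up to the midpoint, therefore, the filter has no negative lobe and no resonance, and $\tau/\lambda_1$ is the time constant of its tail. When the reset is at or above rest, the filter is that of a bank of leaky integrators with positive weights. In particular it is decreasing and log-convex.

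\subsection*{The range of filter adaptation}

\begin{theorem}\label{Tadapt}
Fix the voltages of an LIF model and vary $\sigma$.
\begin{enumerate}
\item[(a)] If $v_o<v_{mid}$, then $\lambda_1$ is strictly increasing in $\sigma$. It tends to $1$ as $\sigma\to0$ and to $2$ as $\sigma\to\infty$.
\item[(b)] If $v_o=v_{mid}$, then $2,4,6,\ldots$ are eigenvalues at every contrast. Let $z_c\approx2.256$ be the positive root of $\sum_{n\ge1}z^n/[(4n^2-1)\,n!]=1$, and put
\[
\sigma_c=(v_{th}-v_o)/\sqrt{z_c}\approx0.666\,(v_{th}-v_o).
\]
Then $\lambda_1$ is strictly increasing for $\sigma\le\sigma_c$, and $\lambda_1=2$ for all $\sigma\ge\sigma_c$.
\item[(c)] If $v_o\le v_r$, then $\lambda_1<k_\sigma$ for every $\sigma$, and $(\lambda_1-1)/(k_\sigma-1)\to1$ as $\sigma\to0$.
\end{enumerate}
\end{theorem}

In the setting of \cite{FF}, stochastic linearization thus gives the onset of adaptation correctly, but it always overestimates the decay rate of the tail. At high contrast it gives $2.75$, while the true rate is $2$.

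This is compatible with the steeper slopes seen in simulations. As $\sigma\to\infty$, the transform $\hat h(s)$ converges for $s>0$ to that of
\begin{equation}
h_\infty(t)=\frac{2}{\sqrt\pi}\,\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}. \label{hinf}
\end{equation}
The local decay rate of $h_\infty$ is $2+1/(e^{2t}-1)$. It equals $2.75$ at $t\approx0.42$ and $2.5$ at $t\approx0.55$, and a fit over any finite window gives more than $2$.

\subsection*{An area rule for nonlinear models}
Now let $F$ be continuously differentiable on $(-\infty,v_s]$, with $F'$ bounded and $F(v)\to+\infty$ as $v\to-\infty$. We call such an $F$ \emph{confining}. The LIF model and the exponential integrate-and-fire (EIF) model of \cite{FF} are examples. Put
\[
A=\int_{v_r}^{v_s}F(v)\,dv,\qquad B=\int_{v_r}^{v_s}|F(v)|\,dv .
\]
For the LIF model, $A=(v_{th}-v_r)(v_o-v_{mid})$.

\begin{theorem}\label{Tarea}
Let $F$ be confining and $\sigma>0$.
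\begin{enumerate}
\item[(a)] If $A>0$, then for every sufficiently large integer $n$ there is a non-real eigenvalue
\[
\frac{\sigma^2}{2(v_s-v_r)^2}\Big(2\pi n+\frac{iA}{\sigma^2}+o(1)\Big)^2,\qquad n\to\infty .
\]
\item[(b)] If $A<0$, only finitely many eigenvalues are non-real.
\item[(c)] All eigenvalues are real if $F\le0$ on $[v_r,v_s]$. The same holds if $F$ is convex on $[v_r,v_s]$, $A<0$ and $\sigma^2\ge2B^2/|A|$.
\end{enumerate}
\end{theorem}

For the EIF parameters used in \cite{FF}, the spike upstroke dominates the area and $A>0$. That model has infinitely many oscillatory modes at every contrast, although the ones identified in part (a) are very fast.

\section*{Discussion}
Two features of the LIF model account for these results. The first is that the modes of the membrane, when absorbed at both reset and threshold, all carry the larger flux at whichever end is nearer to rest. The comparison changes direction for every mode at once, which is why the boundary in Theorem \ref{Tmid} is sharp and independent of contrast. It involves only voltages between reset and threshold. The midpoint criterion for a real spectrum therefore survives any confining modification of $F$ below the reset. The second feature is that the zeros of the filter's transform are its poles shifted by the leak rate, Eq.~\eqref{product}. This turns information about the spectrum into information about the code.

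Contrast gain control in the LIF model was identified in \cite{FF} as a high-contrast limit. Theorem \ref{Tadapt}(b) shows that one property of the filter, its time constant, becomes exactly invariant at moderate contrast when rest lies halfway between reset and threshold. Other eigenvalues continue to move, so the whole filter is not invariant.

The results have limits. Above the midpoint the slowest mode may still be real, and we do not claim that the filter visibly oscillates or resonates. The positive expansion in Theorem \ref{Tfilter}(b) cannot hold on the whole range $v_o\le v_{mid}$, because $\hat h$ has a double pole at $-2$ when $v_o=v_{mid}$ and $\sigma=\sigma_c$. We have not determined its exact range, or that of the bound $\lambda_1<k_\sigma$. Refractory periods, correlated input and thresholds at infinity are not covered.

\section*{Models and Methods}

\subsection*{Eigenvalues of integrate-and-fire models}
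Let $x=\sqrt2\,(v-v_o)/\sigma$, where $v_o$ is any reference voltage if $F$ is nonlinear. Write $r$ and $\theta$ for the images of $v_r$ and $v_s$, and $\ell=\theta-r$. Eq.~\eqref{model} becomes $dx=b(x)\,dt+\sqrt2\,dW$ with $b=\sqrt2F/\sigma$. Its generator is
\[
Lu=u''+bu'=\frac{(wu')'}{w},\qquad w=\exp\int b .
\]
Note that $\int_r^\theta b=2A/\sigma^2$ and $\int_r^\theta|b|=2B/\sigma^2$. For the LIF model, $b=-x$ and $w=e^{-x^2/2}$. The condition $v_o\le v_{mid}$ then reads $|r|\le\theta$, and $v_o\le v_r$ reads $r\ge0$.

We call $\lambda$ an \emph{eigenvalue} if some nonzero $u\in L^2((-\infty,\theta),w\,dx)$ satisfies
\[
Lu=-\lambda u,\qquad u(\theta)=u(r).
\]
This is the usual adjoint form of the Fokker--Planck problem with reinjection at the reset \cite{Knight,Mattia}.

The substitution $y=w^{1/2}u$ gives
\begin{equation}
y''=(V-\lambda)y,\qquad V=b^2/4+b'/2 . \label{schr}
\end{equation}
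For confining $F$, the potential $V$ is continuous and tends to $+\infty$ at $-\infty$. We use the following standard consequences of Weyl's theory \cite{Teschl}. For each $\lambda\in\mathbb C$, the equation $Lu=-\lambda u$ has a nonzero solution $\psi_\lambda\in L^2(w)$, unique up to a factor. The function $m(\lambda)=\psi_\lambda'(r)/\psi_\lambda(r)$ is meromorphic. Green's identity has no boundary term at $-\infty$:
\begin{equation}
w\big(\psi_\lambda'\overline{\psi_\nu}-\psi_\lambda\overline{\psi_\nu'}\big)(x)=-(\lambda-\bar\nu)\int_{-\infty}^xw\,\psi_\lambda\overline{\psi_\nu}. \label{green}
\end{equation}
In particular $\psi_\lambda$ has no zeros when $\lambda$ is non-real, and $-m$ maps the upper half-plane into itself. The eigenvalues are the roots of $\psi_\lambda(\theta)=\psi_\lambda(r)$.

\subsection*{Counting oscillatory modes}
Let $0<\mu_1<\mu_2<\cdots$ be the eigenvalues of $-L$ on $[r,\theta]$ with zero boundary values. Let $u_n$ be real eigenfunctions, orthonormal for $(f,g)=\int_r^\theta wfg$. Define the flux at the reset and the flux ratio by
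\[
j_n=w(r)u_n'(r)\ne0,\qquad \rho_n=\frac{w(\theta)u_n'(\theta)}{w(r)u_n'(r)} .
\]

\begin{lemma}\label{Lcount}
The number of distinct eigenvalues with $\Im\lambda>0$ is at most the number of indices $n$ with $\rho_n>1$.
\end{lemma}

\begin{proof}
For $\lambda\notin\{\mu_n\}$, let $g$ solve $Lg=-\lambda g$ with $g(r)=g(\theta)=1$, and put $H(\lambda)=g'(r)$. A non-real $\lambda$ is an eigenvalue exactly when $m(\lambda)=H(\lambda)$.

Let $q$ solve $Lq=0$ with $q(r)=1$ and $q(\theta)=0$, so that $wq'$ is constant. Green's identity on $[r,\theta]$ gives
\[
w(r)H(\lambda)=\lambda\,(q,g),\qquad (q,u_n)=\frac{j_n}{\mu_n},\qquad (g,u_n)=\frac{j_n(1-\rho_n)}{\mu_n-\lambda}.
\]
Parseval's identity then yields the absolutely convergent expansion
\begin{equation}
w(r)H(\lambda)=\sum_nj_n^2(1-\rho_n)\Big(\frac1{\mu_n-\lambda}-\frac1{\mu_n}\Big). \label{Hsum}
\end{equation}

Let $z_1,\dots,z_J$ be distinct eigenvalues in the upper half-plane, and normalize $\psi_{z_k}(r)=1$. Since $m(z_k)=H(z_k)$, we may compute $w(r)\big(m(z_k)-\overline{m(z_l)}\big)/(z_k-\bar z_l)$ from either Eq.~\eqref{green} or Eq.~\eqref{Hsum}. Equate the two results, multiply by $\alpha_k\bar\alpha_l$ and sum. For every $\alpha\in\mathbb C^J$ this gives
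\[
\int_{-\infty}^rw\Big|\sum_k\alpha_k\psi_{z_k}\Big|^2+\sum_nj_n^2(1-\rho_n)\Big|\sum_k\frac{\alpha_k}{\mu_n-z_k}\Big|^2=0 .
\]
If fewer than $J$ indices have $\rho_n>1$, choose $\alpha\ne0$ so that the inner sum vanishes at each of them. The remaining terms are nonnegative, so $\sum_k\alpha_k\psi_{z_k}=0$ on $(-\infty,r)$. This is impossible, because solutions with distinct $z_k$ are linearly independent.
\end{proof}

\subsection*{Proof of the area rule}

\subsubsection*{Positive area: Theorem \ref{Tarea}(a)}
Write $\lambda=\zeta^2$ and $y=w^{1/2}\psi_\lambda$. We claim that for each $\delta\in(0,1)$,
\begin{equation}
y(\theta)/y(r)=e^{-i\zeta\ell}\,(1+o(1))\quad\text{as }\Re\zeta\to+\infty,\text{ uniformly for }\delta\le\Im\zeta\le1/\delta . \label{asym}
\end{equation}
Put $y_\pm=y\pm y'/(i\zeta)$. By Eq.~\eqref{green}, $\Im(y'\bar y)<0$ at every $x$, and so $|y+y'/(i|\zeta|)|<|y-y'/(i|\zeta|)|$. Since $\zeta/|\zeta|\to1$, it follows that $|y_+|\le2|y_-|$ at every $x$ once $\Re\zeta$ is large. By Eq.~\eqref{schr},
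\[
y_\pm'=\pm i\zeta y_\pm\pm\frac{V}{2i\zeta}\,(y_++y_-).
\]
Fix $T>0$, let $x_0=r-T$, and normalize $y_-(x_0)=1$. Variation of constants and Gronwall's inequality on $[x_0,\theta]$ give
\[
2y(x)\,e^{i\zeta(x-x_0)}=1+y_+(x_0)\,e^{2i\zeta(x-x_0)}+O(1/|\zeta|),
\]
with a constant that depends on $T$ and $\delta$. For $x\ge r$ the middle term has modulus at most $2e^{-2\delta T}$. Letting $\Re\zeta\to\infty$ and then $T\to\infty$ proves Eq.~\eqref{asym}.

Let $a=A/\sigma^2>0$, so that $w(\theta)/w(r)=e^{2a}$. Set $\zeta\ell=2\pi n+ia+z$ with $|z|<a/2$. The ratio $\psi_\lambda(\theta)/\psi_\lambda(r)=e^{-a}y(\theta)/y(r)$ is analytic in $z$, and it converges uniformly to $e^{-iz}$ as $n\to\infty$. By Hurwitz's theorem it equals $1$ at points $z_n\to0$. These are the stated eigenvalues.

\subsubsection*{Bounds on the flux ratios: Theorem \ref{Tarea}(b,c)}
Let $y=w^{1/2}u_n$. The energy $E=y'^2+\mu_ny^2$ obeys $|E'|=|2Vyy'|\le|V|\,\mu_n^{-1/2}E$. Hence $|y'(\theta)/y'(r)|\to1$, and $|\rho_n|\to e^{A/\sigma^2}$. If $A<0$, only finitely many $\rho_n$ exceed $1$, and Lemma \ref{Lcount} proves (b).

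For (c), introduce Pr\"ufer variables by $\sqrt{\mu_n}\,u_n=R\sin\vartheta$ and $u_n'=R\cos\vartheta$, choosing the sign of $u_n$ so that $\vartheta(r)=0$ and $\vartheta(\theta)=n\pi$. They satisfy
\[
\vartheta'=\sqrt{\mu_n}+b\sin\vartheta\cos\vartheta,\qquad(\log wR)'=b\sin^2\vartheta .
\]
Thus $\log|\rho_n|=\int_r^\theta b\sin^2\vartheta$, which is nonpositive if $b\le0$ on $[r,\theta]$.

In the convex case put $\xi=(x-r)/\ell$ and $\beta=\int_r^\theta|b|$. The equation for $\vartheta$ and its boundary values give $|\vartheta-n\pi\xi|\le\beta/2$. Also $\int_r^\theta b\cos(2\pi n\xi)\ge0$, as one sees by integrating by parts and using that $b'$ is nondecreasing on each period. Since $\sin^2$ has Lipschitz constant $1$,
\[
\log|\rho_n|\le\frac12\int_r^\theta b+\frac{\beta^2}2=\frac A{\sigma^2}+\frac{2B^2}{\sigma^4}\le0 .
\]
In both cases Lemma \ref{Lcount} excludes eigenvalues in the upper half-plane, and complex conjugation excludes the lower half-plane. \qed

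\subsection*{The flux inequality for a leaky membrane}

\begin{lemma}\label{Lflux}
Suppose $b(x)=-x$ on $[r,\theta]$ and $|r|\le\theta$. Then $|\rho_n|\le1$ for all $n$, with strict inequality if $|r|<\theta$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_n$ and $y=w^{1/2}u_n$, so that $y''=Qy$ with $Q=x^2/4-\mu-1/2$. Define
\[
N(x)=\int_0^1e^{x^2z/2}\,z^{-1/2}(1-z)^{\mu}(1+z)^{-\mu-1}\,dz .
\]
This is a form of Durand's integral \cite{Durand}, and we verify the properties that we need. It is positive, even and increasing in $|x|$. Differentiation under the integral gives
\[
N'''-4QN'-2Q'N=-2x\int_0^1\frac{\partial}{\partial z}\Big[e^{x^2z/2}\,z^{1/2}(1-z)^{\mu+1}(1+z)^{-\mu}\Big]dz=0 .
\]
Indeed, on both sides the integrand is that of $N$ multiplied by $x\,[3z^2+(4\mu+2)z-1-x^2z(1-z^2)]$.

The quantity
\[
Ny'^2-N'yy'+(N''/2-QN)\,y^2
\]
has derivative $\frac12(N'''-4QN'-2Q'N)\,y^2=0$. Since $y$ vanishes at both ends, $N(\theta)y'(\theta)^2=N(r)y'(r)^2$. Therefore
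\[
\rho_n^2=e^{(r^2-\theta^2)/2}\,\frac{N(r)}{N(\theta)},
\]
and both assertions follow.
\end{proof}

\subsection*{The characteristic function and the STA of the LIF model}
From here on $b=-x$. We take $\psi_\nu(x)=e^{x^2/4}D_\nu(-x)$, where $D_\nu$ is the parabolic cylinder function. We use the following standard facts \cite{DLMF}. The function $\psi_\nu$ is entire in $\nu$, and
\begin{gather}
\psi_\nu'=-\nu\psi_{\nu-1},\qquad(w\psi_{\nu-1})'=w\psi_\nu,\qquad\psi_0=1,\quad\psi_1=-x,\quad\psi_2=x^2-1,\label{ladder}\\
\psi_\nu(0)=\frac{2^{\nu/2}\sqrt\pi}{\Gamma(\frac{1-\nu}2)},\qquad
\psi_\nu(x)=\frac1{\Gamma(-\nu)}\int_0^\infty t^{-\nu-1}e^{xt-t^2/2}\,dt\quad(\Re\nu<0).\label{intrep}
\end{gather}
As $x\to-\infty$, $\psi_\nu(x)\sim|x|^\nu$. For $\nu\notin\{0,1,2,\dots\}$,
\begin{equation}
\psi_\nu(x)\sim\frac{\sqrt{2\pi}}{\Gamma(-\nu)}\,x^{-\nu-1}e^{x^2/2}\qquad(x\to+\infty). \label{large}
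\end{equation}

Define
\[
G(\nu)=\int_r^\theta\psi_{\nu-1}(x)\,dx=\frac{\psi_\nu(r)-\psi_\nu(\theta)}{\nu}.
\]
Then $G>0$ on $(-\infty,1]$. The zeros of $G$ are exactly the nonzero eigenvalues, and by multiplicity we mean the order of the zero. Solutions of $Lu=-\nu u$ with fixed initial data at $0$ have order at most $1/2$ in $\nu$, uniformly on compact intervals. The initial data of $\psi_\nu$ have order $1$. Thus $G$ has order at most $1$, and Hadamard's theorem gives
\begin{equation}
P(\nu):=\frac{G(\nu)}{G(0)}=e^{c\nu}\prod_n\Big(1-\frac\nu{\lambda_n}\Big)e^{\nu/\lambda_n},\qquad\sum_n|\lambda_n|^{-2}<\infty . \label{hadamard}
\end{equation}
The steady-state density is $\bar R\,w(x)\int_{\max(x,r)}^\theta dy/w(y)$; see for instance \cite{FF}. By Fubini's theorem and Eq.~\eqref{ladder}, the steady-state mean of $\psi_\nu$ is $\bar R\,G(\nu)$. Hence
\begin{equation}
\bar R=1/G(0),\qquad\langle\psi_\nu\rangle=P(\nu). \label{moments}
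\end{equation}

The spike-triggered mean $\langle\,\cdot\,|\sp\rangle$ of a quantity is its expected sum over the spikes in a unit time interval, in the steady state, divided by $\bar R$. Let
\[
M(t)=\langle W(0)-W(-t)\,|\,\sp\rangle,
\]
with the spike placed at time $0$. The spike count in a unit interval has a finite second moment, since the spikes form a renewal process. By the Cauchy--Schwarz inequality and dominated convergence, $M$ is continuous, $M(0)=0$, and $M(t)=O(1+\sqrt t)$. The normalized STA is the distribution $h=M'$. For $s>0$,
\[
\hat h(s)=s\int_0^\infty e^{-st}M(t)\,dt=\langle Y|\sp\rangle,\qquad Y(t)=\int_{-\infty}^te^{-s(t-t')}\,dW(t').
\]
In particular $\hat h(s)\to0$ as $s\to\infty$.

Apply It\^o's formula to the stationary process $Y\psi_{-s}(x)$, noting that $\psi_{-s}$ and $\psi_{-s}'$ are bounded below threshold. Because $dY=-sY\,dt+dW$ and $L\psi_{-s}=s\psi_{-s}$, only the covariation and the resets contribute to the mean:
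\[
0=\sqrt2\,\langle\psi_{-s}'\rangle+\bar R\,\hat h(s)\,[\psi_{-s}(r)-\psi_{-s}(\theta)] .
\]
By Eqs.~\eqref{ladder} and \eqref{moments},
\begin{equation}
\hat h(s)=\sqrt2\,\frac{G(-s-1)}{G(-s)} . \label{sta}
\end{equation}
Up to normalization this is the known linear response \cite{BrunelHakim,Lindner}. Substituting Eq.~\eqref{hadamard} proves Eq.~\eqref{product}, since the exponential factors cancel. A finite product would not tend to $0$ as $s\to\infty$, so there are infinitely many eigenvalues.

As $\sigma\to\infty$, both $r$ and $\theta$ tend to $0$. Locally uniformly in $\nu$,
\begin{equation}
\frac{G(\nu)}\ell\longrightarrow\psi_{\nu-1}(0)=\frac{2^{(\nu-1)/2}\sqrt\pi}{\Gamma(1-\nu/2)} . \label{Glimit}
\end{equation}
Hence $\hat h(s)\to\Gamma(\frac s2+1)/\Gamma(\frac s2+\frac32)$. By Euler's beta integral, this is the transform of Eq.~\eqref{hinf}.

\subsection*{Proof of the midpoint law}
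Suppose $|r|\le\theta$. Lemmas \ref{Lcount} and \ref{Lflux} show that all eigenvalues are real. We have just seen that there are infinitely many, and that $G$ has no zero in $(-\infty,1]$.

For simplicity of the zeros, let $|r|<\theta$. Let $S(\lambda)$ be the value at $\theta$ of the solution of $Lu=-\lambda u$ with $u(r)=0$ and $u'(r)=1$. Its zeros are the $\mu_n$, and they are simple. Comparing this solution with $\psi_\lambda-\psi_\lambda(r)g$ gives
\begin{equation}
\psi_\lambda(r)-\psi_\lambda(\theta)=S(\lambda)\,\psi_\lambda(r)\,[H(\lambda)-m(\lambda)] . \label{factor}
\end{equation}
All coefficients in Eq.~\eqref{Hsum} are now positive. So $H$, $-m$ and $H-m$ are real meromorphic functions that map the upper half-plane into itself. Such functions have simple zeros and simple poles, with negative residues. The poles of $m$ are the zeros of $\psi_\lambda(r)$, which are therefore simple. Residues cannot cancel, so $H-m$ has a pole at every zero of $S(\lambda)\psi_\lambda(r)$. Those zeros have order at most two, and hence every zero of Eq.~\eqref{factor} is simple. This proves Theorem \ref{Tmid}(a).

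If $v_o>v_{mid}$, Theorem \ref{Tarea}(a) gives eigenvalues with infinitely many distinct imaginary parts. We next check that $G$ has no zeros with $\Re\nu<0$. There $\psi_\nu$ is bounded below threshold, and optional stopping gives $\psi_\nu(x)=\psi_\nu(\theta)\,\mathbb E_x[e^{\nu T}]$, where $T$ is the passage time to threshold. Thus $\psi_\nu(\theta)\ne0$ and $|\psi_\nu(r)|<|\psi_\nu(\theta)|$. It follows that each horizontal line containing a zero of $G$ contains a leftmost zero $\lambda$. Then $G(\lambda-1)\ne0$, and $-\lambda$ is a pole of Eq.~\eqref{sta}. This proves Theorem \ref{Tmid}(b). \qed

\subsection*{The shape of the filter}

\subsubsection*{Positivity: Theorem \ref{Tfilter}(a)}
We read the product probabilistically, as Kent did for diffusion hitting times \cite{Kent}. When $\lambda_n>0$, the $n$th factor of Eq.~\eqref{product} equals
\[
\frac{\lambda_n}{\lambda_n+1}+\frac1{\lambda_n+1}\cdot\frac{\lambda_n}{\lambda_n+s}.
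\]
This is the transform of a random variable $Z_n$ that is exponential with rate $\lambda_n$ with probability $1/(\lambda_n+1)$, and zero otherwise. Take the $Z_n$ independent. Their means are summable, so $Z=\sum_nZ_n$ is finite. Uniqueness of Laplace transforms gives $M(t)=\hat h(0)\Pr[Z\le t]$, where $\hat h(0)>0$.

Logarithmic differentiation of Eq.~\eqref{product} gives $-\hat h'=\hat K\hat h$, where
\[
K(t)=(1-e^{-t})\sum_ne^{-\lambda_nt}
\]
is positive and integrable. Since $M$ has no jump at $0$, it has the density $h(t)=t^{-1}\int_0^tK(t-t')\,dM(t')$. If $M$ vanished on some $[0,t_0]$ with $t_0>0$, then $-\hat h'/\hat h\ge t_0$ for all $s>0$, contradicting $\hat K(s)\to0$. Hence $h>0$ almost everywhere.

At $s=i\omega$, the squared modulus of the $n$th factor is $[1+\omega^2/(\lambda_n+1)^2]/[1+\omega^2/\lambda_n^2]$, which is strictly decreasing for $\omega>0$. The product converges to a nonzero limit, so it is strictly decreasing too. Finally, $\mathbb E\,e^{kZ}=\prod_n\mathbb E\,e^{kZ_n}$ converges for $k<\lambda_1$, and its first factor is infinite for $k\ge\lambda_1$.

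\subsubsection*{Spacing of the eigenvalues: Theorem \ref{Tfilter}(b)}
Fix voltages with $v_o\le v_{mid}$. At every contrast the zeros of $G$ are real, larger than $1$ and infinite in number. By Hurwitz's theorem and Eq.~\eqref{Glimit},
\begin{equation}
\lambda_n\text{ is continuous in }\sigma,\qquad\lambda_n\to2n\ \text{ as }\sigma\to\infty . \label{cont}
\end{equation}
Now let $r\ge0$, and suppose that $\lambda_{n+1}=\lambda_n+1=\lambda$ at some contrast. By Eq.~\eqref{ladder}, each of $\psi_\lambda$ and $\psi_\lambda'$ takes the same value at $r$ and at $\theta$. But
\[
(\psi_\lambda'^2+\lambda\psi_\lambda^2)'=2x\,\psi_\lambda'^2
\]
has a positive integral over $[r,\theta]$, a contradiction. The gap $\lambda_{n+1}-\lambda_n$ thus never equals $1$. By Eq.~\eqref{cont}, it always exceeds $1$.

Expand the first $J$ factors of Eq.~\eqref{product} in partial fractions:
\[
p_{\infty,J}+\sum_{n\le J}p_{n,J}\,\frac{\lambda_n}{\lambda_n+s}.
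\]
The constant $p_{\infty,J}$ is positive. So is each $p_{n,J}$, because the spacing gives $(\lambda_k+1-\lambda_n)/(\lambda_k-\lambda_n)>0$ for $k\ne n$. Setting $s=0$ shows that the weights sum to $1$. As $J\to\infty$, each $p_{n,J}$ converges to a limit $p_n>0$, given by a convergent product of positive factors. The corresponding probability measures on the compact set $\{\lambda_n\}\cup\{\infty\}$ therefore converge weakly, and
\[
\frac{\hat h(s)}{\hat h(0)}=p_\infty+\sum_np_n\frac{\lambda_n}{\lambda_n+s}.
\]
Letting $s\to\infty$ shows that $p_\infty=0$. This is the stated expansion, with $c_n=\hat h(0)\,p_n\lambda_n$. \qed

\subsection*{Dependence on contrast}

\subsubsection*{Below the midpoint: Theorem \ref{Tadapt}(a)}
Let $|r|<\theta$. Since $G(1)>0$ and $G(2)=(r^2-\theta^2)/2<0$, we have $1<\lambda_1<2$. Dividing $\sigma$ by $\gamma$ multiplies $r$ and $\theta$ by $\gamma$, so consider
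\[
\Phi(\nu,\gamma)=\psi_\nu(\gamma\theta)-\psi_\nu(\gamma r).
\]
At $\gamma=1$ this is negative for $0<\nu<\lambda_1$ and has a simple zero at $\lambda_1$. Hence $\partial_\nu\Phi(\lambda_1,1)>0$.

Let $\nu=\lambda_1$ and $\psi=\psi_\nu$. By Eqs.~\eqref{ladder} and \eqref{intrep},
\[
\psi''=\nu(\nu-1)\psi_{\nu-2}>0,\qquad\psi'''=\nu(\nu-1)(2-\nu)\psi_{\nu-3}>0 .
\]
So $\psi'$ is increasing and strictly convex, and its integral over $[r,\theta]$ is zero. It follows that $\psi'(r)<0$ and, by comparison with the chord, that $\psi'(r)+\psi'(\theta)>0$. Thus $\psi'(\theta)>|\psi'(r)|$, and
\[
\partial_\gamma\Phi(\lambda_1,1)=\theta\psi'(\theta)-r\psi'(r)>0 .
\]
By the implicit function theorem, $\lambda_1$ decreases strictly with $\gamma$, and so increases strictly with $\sigma$. Its limit at high contrast is given by Eq.~\eqref{cont}.

As $\sigma\to0$, we have $\theta\to\infty$ with $r/\theta$ fixed. For fixed non-integer $\nu>0$, the asymptotics of $\psi_\nu$ show that $\psi_\nu(\theta)-\psi_\nu(r)$ eventually has the sign of $\Gamma(-\nu)$. This sign changes at each positive integer, and therefore
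\begin{equation}
\limsup_{\sigma\to0}\lambda_n\le n . \label{small}
\end{equation}
In particular $\lambda_1\to1$.

\subsubsection*{At the midpoint: Theorem \ref{Tadapt}(b)}
If $r=-\theta$, only the odd part of $\psi_\nu$ contributes to $G$:
\[
G(\nu)=2\psi_{\nu-1}(0)\,o_\nu(\theta),\qquad o_\nu(x)=x\,{}_1F_1\big(\tfrac{1-\nu}2;\tfrac32;\tfrac{x^2}2\big).
\]
The first factor vanishes at $2,4,6,\ldots$. The second vanishes at the Dirichlet eigenvalues of $-L$ on $[0,\theta]$. The lowest of these, $d(\theta)$, is strictly decreasing in $\theta$, and $\lambda_1=\min\{2,d(\theta)\}$. We have $d(\theta)=2$ when $\theta$ is the first positive zero of
\[
o_2(x)=x\Big(1-\sum_{n\ge1}\frac{(x^2/2)^n}{(4n^2-1)\,n!}\Big).
\]
Since $\theta^2/2=(v_{th}-v_o)^2/\sigma^2$, this occurs at $\sigma=\sigma_c$.

\subsubsection*{Comparison with stochastic linearization: Theorem \ref{Tadapt}(c)}
Let $r\ge0$ and $\eta=\bar R\ell$. Eq.~\eqref{moments} gives $-\langle x\rangle=P(1)=\eta$ and $\langle x^2\rangle=1-\eta(r+\theta)/2$. Eq.~\eqref{ksl} is unchanged by the rescaling of voltage, and it becomes
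\begin{equation}
1-\frac1{k_\sigma}=\frac{\eta\,(\theta+\eta)}{1+\eta\ell/2}. \label{kform}
\end{equation}
On the other hand, Eq.~\eqref{hadamard} and the spacing in Theorem \ref{Tfilter}(b) give a telescoping bound:
\begin{equation}
\eta P(-1)=P(1)P(-1)=\prod_n\Big(1-\frac1{\lambda_n^2}\Big)>\prod_{j\ge0}\Big(1-\frac1{(\lambda_1+j)^2}\Big)=1-\frac1{\lambda_1}. \label{tele}
\end{equation}
It therefore suffices to prove $P(-1)(1+\eta\ell/2)\le\theta+\eta$.

Put $\phi=\psi_{-1}$. Then $\phi'=\psi_{-2}=1+x\phi$ and $\bar R\int_r^\theta\phi=1$, so
\[
P(-1)=\bar R\int_r^\theta\phi'=\theta+\eta-\bar R\int_r^\theta(\theta-x)\,\phi(x)\,dx .
\]
The required inequality is thus equivalent to
\begin{equation}
P(-1)\le2\int_0^1(1-t)\,\phi(r+t\ell)\,dt . \label{need}
\end{equation}
By Eq.~\eqref{intrep}, $\phi$ is increasing and log-convex. The left side of Eq.~\eqref{need} is a weighted mean of $\phi'/\phi$ over $[r,\theta]$, so it is at most $\phi'(\theta)/\phi(\theta)=\theta+1/\phi(\theta)$.

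The Taylor coefficients of $\phi$ are positive and $\phi(0)=\sqrt{\pi/2}>5/4$. Hence $\phi(x)\ge\frac54+x+\frac58x^2+\frac13x^3$ for $x\ge0$. Because $r+t\ell\ge t\theta$, the right side of Eq.~\eqref{need} is at least $\theta+C(\theta)$, where
\[
C(\theta)=\tfrac54-\tfrac23\theta+\tfrac1{10}\theta^2+\tfrac1{30}\theta^3 .
\]
It remains to check that $C(\theta)>1/\phi(\theta)$. For $\theta\le2/3$, we have $C(\theta)\ge\frac54-\frac49>\frac45>1/\phi(\theta)$. For $\theta\ge2/3$, we have $\phi(\theta)>2$, while
\[
30\big(C(\theta)-\tfrac12\big)=\theta(\theta-2)^2+\big(7\theta^2-24\theta+\tfrac{45}2\big)>0,
\]
because the quadratic has negative discriminant. This proves $\lambda_1<k_\sigma$.

Finally let $\sigma\to0$. The spacing gives $\lambda_n>n$, so Eq.~\eqref{small} implies $\lambda_n\to n$. By dominated convergence, $\prod_{n\ge2}(1-\lambda_n^{-2})\to\frac12$. The equalities in Eq.~\eqref{tele} then give $\eta P(-1)\sim\lambda_1-1$. By Eq.~\eqref{large}, $1/\bar R=\int_r^\theta\phi\sim\phi(\theta)/\theta$. Hence $P(-1)=\bar R\,[\phi(\theta)-\phi(r)]\sim\theta$ and $\eta\theta\to0$. Eq.~\eqref{kform} now gives $k_\sigma-1\sim\eta\theta\sim\lambda_1-1$. \qed

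\end{document}
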